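# Maximin Explanations in Bayesian Networks: Graph Structure, Complexity and Approximability

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximin a posteriori problem (MmAP) asks for the explanation whose worst-case probability in a Bayesian network is highest. Kwisthout showed that its decision variant is $\mathsf{NP}^{\mathsf{NP}^{\mathsf{PP}}}$-complete. We strengthen this theorem in two ways.

First, completeness holds with binary variables on *every* polynomial-time constructible family of directed acyclic graphs with polynomially large treewidth and at most logarithmic indegree, under zero-error randomized reductions.

Second, for a bounded number of values per variable, we classify both the exact and the approximate problem on every class of moralized graphs that is closed under topological minors. There are four cases:

- solvable in polynomial time;
- $\Sigma_2^p$-complete, with a fully polynomial approximation scheme;
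- $\Sigma_2^p$-complete, and $\mathsf{NP}$-complete to approximate;
- $\mathsf{NP}^{\mathsf{NP}^{\mathsf{PP}}}$-complete, and $\Sigma_3^p$-complete to approximate.

## 1 Introduction

An explanation is often expected to remain plausible in unfavourable circumstances. A physician, for example, may prefer a diagnosis that retains a reasonable probability whatever the outcome of some pending tests. In a Bayesian network, this means maximizing over one set of variables, minimizing over a second, and summing over a third. De Campos and Cozman [1] introduced this problem under the name MmAP. They proved it $\mathsf{NP}^{\mathsf{PP}}$-hard in general, and $\Sigma_2^p$-complete for bounded treewidth when the number of values per variable is not bounded. Kwisthout [2, Theorem 16] showed that the general problem is $\mathsf{NP}^{\mathsf{NP}^{\mathsf{PP}}}$-complete.

That theorem concerns graphs designed by the reduction. A modeler usually starts from a given graph, and may be content with an approximation. For the related Partial MAP problem, in which nothing is minimized, De Campos [3] gave a fully polynomial approximation scheme when the treewidth and the number of values are bounded. One may therefore ask which graphs give MmAP its full complexity, and on which graphs approximation helps.

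Earlier work addresses neighbouring questions. Ravanbakhsh and Greiner [4] give upper bounds for nested maximization, minimization and summation. Kwisthout, Bodlaender and Van der Gaag [5] derive conditional running-time lower bounds for inference from high treewidth, using variables with many values. Chandrasekaran, Srebro and Harsha [6] use grid minors to prove hardness of inference in undirected binary models of high treewidth. We borrow their use of grid minors. A directed graph poses an additional difficulty: the directions of its arcs are prescribed, and its tables must be normalized.

In this paper we show that high treewidth produces the full complexity of MmAP however the arcs are directed (Theorem 3). For classes closed under topological minors and a bounded number of values, we also determine what happens at low treewidth. There the complexity is decided by three families of trees: stars, combs and spiders (Theorem 4). In particular, De Campos's scheme does not extend to MmAP, even on trees with binary variables, unless $\mathsf P=\mathsf{NP}$.

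Section 2 gives the preliminaries and Section 3 states the theorems. Sections 4 to 7 contain the proofs, and Section 8 concludes.

## 2 Preliminaries

### 2.1 Bayesian Networks and Graphs

A Bayesian network $\mathcal B$ consists of a directed acyclic graph and an explicit rational table $\Pr(V\mid\pi(V))$ for each node $V$ with parents $\pi(V)$. Its distribution is the product of these tables. We write $N$ for the size of $\mathcal B$ in bits.

The *skeleton* is obtained by dropping the directions of the arcs. The *moralized graph* additionally joins any two parents of a common child. The treewidth of a network, or of its directed graph, is that of the moralized graph. When it is bounded, the probability of any partial assignment can be computed in polynomial time [7].

A *model* of a graph $H$ in an undirected graph $G$ assigns disjoint connected *branch sets* in $G$ to the vertices of $H$, such that adjacent vertices receive adjacent sets. If a model exists, $H$ is a *minor* of $G$. If $G$ contains a subdivision of $H$, then $H$ is a *topological minor* of $G$. Minor-closed classes are closed under topological minors, as is the class of all graphs of degree at most $d$.

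**Result 1 ([8,9])** *There are a constant $\delta>0$ and a randomized polynomial-time algorithm that, given a graph of treewidth $w$, finds with high probability a model of a square grid of side $\Omega(w^\delta)$. For a planar graph on $h$ vertices, a model in a grid of side $O(h)$ can be found in polynomial time.*

A minor of maximum degree at most three is also a topological minor [10]. Hence a class of unbounded treewidth that is closed under topological minors contains every planar graph of maximum degree three.

We use three families of trees.

- The *$k$-star* is a centre with $k$ leaves.
- The *$k$-comb* is a path on $k$ vertices, called the spine, with one leaf attached to each.
- The *$k$-spider* is the $k$-star with every edge subdivided once.

We describe networks on trees by weights. Let $W$ be a product of nonnegative rational functions on the vertices and edges of a tree, with total weight $Z>0$. After rooting the tree, we can compute in polynomial time the distribution of each node given its parent under $W/Z$ [7]. These tables form *the network of $W$*. It has distribution $W/Z$, and its moralized graph is the tree.

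Suppose there are $n$ binary variables and $W=2^{tE}$, where $E$ is integer-valued and $|E|\le b$. Then each table entry is a ratio of sums of powers of $2^t$, so $N\le t\cdot\mathrm{poly}(n,b)$.

### 2.2 Computational Complexity Theory

We assume familiarity with $\mathsf{PP}$, oracles, and the levels $\Sigma_j^p$ of the polynomial hierarchy. Unless stated otherwise, reductions are deterministic polynomial-time many-one reductions. A *zero-error* reduction is a randomized many-one reduction that is always correct and runs in expected polynomial time. A *fully polynomial approximation scheme* (FPTAS) computes a value within a factor $1+\epsilon$ of the true one, for $0<\epsilon\le1$, in time polynomial in $N$ and $1/\epsilon$.

The problems from which we reduce are listed in the Appendix.

## 3 Computational Complexity

Let the variables of $\mathcal B$ be partitioned into sets $\mathbf L$ and $\mathbf M$, intermediate variables $\mathbf I$, and evidence variables $\mathbf E$ with observed value $\mathbf e$. Define
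$$\mathrm{val}(\mathcal B)=\max_{\mathbf l}\min_{\mathbf m}\Pr(\mathbf l,\mathbf m,\mathbf e).$$

**MmAP-D**
**Instance:** A network $\mathcal B$ with such a partition and evidence; a rational $q\ge0$.
**Question:** Is $\mathrm{val}(\mathcal B)>q$?

**$r$-Gap MmAP**
**Instance:** As in MmAP-D, with the promise that $\mathrm{val}(\mathcal B)>r(N)\,q$ or $\mathrm{val}(\mathcal B)\le q$.
**Question:** Does the first alternative hold?

A promise problem belongs to a class $\mathsf C$ if some language in $\mathsf C$ agrees with it on all promised instances. We say that *approximation is $\mathsf C$-complete* if both of the following hold:

- $(1+N^{-a})$-Gap MmAP is in $\mathsf C$ for every fixed integer $a\geq1$;
- $2^{N^{1-\epsilon}}$-Gap MmAP is $\mathsf C$-hard for every fixed $0<\epsilon<1$.

We refer to the two conditions separately as approximation being *in $\mathsf C$* and being *$\mathsf C$-hard*. Our starting point is the following.

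**Result 2 ([2, Theorem 16])** *MmAP-D is $\mathsf{NP}^{\mathsf{NP}^{\mathsf{PP}}}$-complete.*

We use only its membership part, and prove two stronger theorems.

**Theorem 3** *Let $G_1,G_2,\dots$ be any directed acyclic graphs such that $G_k$ is constructible in time polynomial in $k$, has treewidth at least $k$, and has indegree $O(\log k)$. On networks with binary variables whose graph is one of the $G_k$, MmAP-D is $\mathsf{NP}^{\mathsf{NP}^{\mathsf{PP}}}$-complete and approximation is $\Sigma_3^p$-complete, both under zero-error reductions.*

The indegree condition is the one needed for the tables to have polynomial size.

**Theorem 4** *Fix $c\ge2$ and a class $\mathcal G$ of graphs closed under topological minors. Consider networks with at most $c$ values per variable and moralized graph in $\mathcal G$. Exactly one row of the following table applies. All hardness claims hold with binary variables and no evidence.*

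| | The class $\mathcal G$ | MmAP-D | Approximation |
|---|---|---|---|
| (i) | omits a star and a comb | in $\mathsf P$ | exact value in polynomial time |
| (ii) | contains all stars, omits a comb and a spider | $\Sigma_2^p$-complete | FPTAS |
| (iii) | has bounded treewidth, contains all combs or all spiders | $\Sigma_2^p$-complete | $\mathsf{NP}$-complete |
| (iv) | has unbounded treewidth | $\mathsf{NP}^{\mathsf{NP}^{\mathsf{PP}}}$-complete | $\Sigma_3^p$-complete |

Examples for the four rows are the graphs of degree at most two, the graphs with a vertex cover of size at most $s$ (for fixed $s\ge1$), the forests, and the planar graphs.

Several of our reductions have a precision parameter $t$, which we choose as follows.

**Lemma 5** *Suppose a reduction takes an input $x$ and an integer $t\ge1$, runs in time polynomial in $|x|$ and $t$, and produces an instance with $N\le tp$, where $p$ is a polynomial in $|x|$. Suppose that $\mathrm{val}(\mathcal B)>2^{t-p}q$ for yes-inputs and $\mathrm{val}(\mathcal B)\le q$ for no-inputs. Then it yields a reduction to $2^{N^{1-\epsilon}}$-Gap MmAP for each fixed $0<\epsilon<1$.*

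**Proof.** For $t=(2p)^{\lceil1/\epsilon\rceil}$ we have $N^{1-\epsilon}\le p\,t^{1-\epsilon}\le t/2\le t-p$. $\square$

## 4 MmAP on Graphs of High Treewidth

### 4.1 Membership

An approximate lower bound on a sum can be verified with the quantifiers $\forall\exists$, by the hashing method of Sipser and Stockmeyer [11,12]. The universal quantifier then merges with the choice of $\mathbf m$.

**Lemma 6** *On arbitrary networks, approximation is in $\Sigma_3^p$.*

**Proof.** Let $d_V$ be the product of the denominators in the table of $V$, and let $D=\prod_Vd_V$. Given $\mathbf l$ and $\mathbf m$, let $S$ consist of the tuples $(\mathbf i,(u_V)_V)$ with integers $1\le u_V\le d_V\Pr(V\mid\pi(V))$, where the tables are evaluated at $(\mathbf l,\mathbf m,\mathbf i,\mathbf e)$. Then $|S|=D\Pr(\mathbf l,\mathbf m,\mathbf e)$. The tuples are strings of some polynomial length $b$, and membership in $S$ is decidable in polynomial time.

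Put $Q=qD$ and $\delta=N^{-a}$. If $Q<1$, the sentence $\exists\mathbf l\,\forall\mathbf m\,(S\ne\emptyset)$ decides the promise problem.

Otherwise, choose a polynomially bounded $j$ with $(1+\delta)^j\ge4(jb+1)$. Put $\beta=jb$, and choose an integer $h$ with $2Q^j\le2^h<4Q^j$. Say that $y\in S^j$ *collides* under a matrix $A\in\mathbb F_2^{h\times\beta}$ if $Ay=Ay'$ for some other $y'\in S^j$. Consider the $\forall\exists$ statement

> $(*)$ for all $A_0,\dots,A_\beta$, some $y\in S^j$ collides under every $A_i$.

Suppose $|S|\le Q$. A fixed $y$ collides under a random matrix with probability at most $Q^j2^{-h}\le1/2$. For independent random matrices, the probability that some $y$ collides under all of them is at most $2^\beta2^{-\beta-1}<1$. So $(*)$ is false.

Suppose $|S|>(1+\delta)Q$. Then $|S^j|>(\beta+1)2^h$. Under each matrix at most $2^h$ elements fail to collide, so $(*)$ is true.

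Thus the $\Sigma_3^p$ sentence $\exists\mathbf l\,\forall\mathbf m\,(*)$ decides the promise problem. $\square$

### 4.2 Planar Networks

Let $\phi(\mathbf l,\mathbf m,\mathbf i)$ be a Boolean formula with $n$ variables, of which $n_I\ge1$ are in the last block. Let $\#(\mathbf l,\mathbf m)$ be the number of $\mathbf i$ that satisfy it, and put
$$\mu(\phi)=\max_{\mathbf l}\min_{\mathbf m}\#(\mathbf l,\mathbf m).$$
EA-Majsat asks whether $\mu(\phi)>2^{n_I-1}$, and EAE-Sat asks whether $\mu(\phi)>0$.

We make the formula network of [2] planar, using the standard crossover [13]. Start with a row of wires carrying the inputs. Allow two operations: splitting a wire into two neighbouring copies, and replacing two neighbouring wires by their NAND. For a gate $\circ$, consider the sequence
$$(a,b)\to(a,a,b,b)\to(a,\,a\circ b,\,b)\to(a,\,a\circ b,\,a\circ b,\,b)\to\big(a\circ(a\circ b),\,(a\circ b)\circ b\big).$$
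When $\circ$ is NAND, one further NAND gives $a\oplus b$. When $\circ$ is $\oplus$, the result is $(b,a)$. Neighbouring wires can therefore be swapped, and any formula can be evaluated by polynomially many operations without crossings.

Apply this to $\phi\wedge x_0$, where $x_0$ is a new input. The network $\mathcal B_\phi$ has a binary variable for each input, each operation and each wire. Inputs are uniform roots. A wire copies the input or operation at which it starts, and a split copies its incoming wire. A NAND variable is the NAND of its two incoming wires.

Moralization only joins the two wires entering each NAND. This edge can be drawn next to the gate, and each wire receives at most one such edge. The moralized graph $H_\phi$ is thus planar, has maximum degree three, and has no isolated vertices. Let $O$ be the output wire.

**Theorem 7** *On networks with binary variables and no evidence whose moralized graph is planar of maximum degree three, MmAP-D is $\mathsf{NP}^{\mathsf{NP}^{\mathsf{PP}}}$-complete and approximation is $\Sigma_3^p$-complete.*

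**Proof.** Membership follows from Result 2 and Lemma 6.

For hardness, let $\mathbf L$ be the first block of inputs, and let $\mathbf M$ be the second block together with $O$. All other variables are intermediate. Because of $x_0$,
$$\Pr(\mathbf l,\mathbf m,O=0)\ge\Pr(\mathbf l,\mathbf m,O=1)=2^{-n-1}\#(\mathbf l,\mathbf m).$$
Hence $\mathrm{val}(\mathcal B_\phi)=2^{-n-1}\mu(\phi)$. Take $q=2^{n_I-n-2}$ for EA-Majsat. For EAE-Sat take $q=0$, which meets the promise for every ratio. $\square$

### 4.3 Arbitrary Directed Graphs

We now simulate $\mathcal B_\phi$ on a prescribed graph. Each variable will be represented by a connected set of nodes. Two such sets will interact through an observed common child, which we can find because every cycle in the skeleton has a node with two incoming arcs.

Given a graph $H$, form $H^\square$ by replacing each edge $uv$ with a new cycle $p_1p_2p_3p_4$ and the edges $up_1,up_2,vp_3,vp_4$. If $H$ is planar, so is $H^\square$.

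**Lemma 8** *Given a model of $H^\square$ in the skeleton of a directed acyclic graph $G$, one can find in polynomial time:*

- *disjoint sets $B_u$, one for each vertex $u$ of $H$, each connected in the skeleton;*
- *distinct nodes $T_e$ outside these sets, one for each edge $e=uv$ of $H$, such that $T_e$ has a parent in $B_u$ and a parent in $B_v$.*

**Proof.** Initially let $B_u$ be the branch set of $u$. For an edge $e=uv$, let $P_1,\dots,P_4$ be the branch sets of its four new vertices. Their union contains a cycle $C$ that passes through them in order, meeting each in one segment. Let $T_e$ be the last node of $C$ in a topological order of $G$. Both of its neighbours on $C$ are its parents.

By symmetry we may assume $T_e\in P_1\cup P_4$. Delete from $C$ the node $T_e$ and the edge between $P_2$ and $P_3$. Two disjoint paths remain, each ending in a parent of $T_e$. The first contains $C\cap P_2$ and the second contains $C\cap P_3$.

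Add $P_2$ and the first path to $B_u$. Add $P_3$ and the second path to $B_v$. The sets stay connected and disjoint. Different edges use different branch sets, so we can do this for all edges. $\square$

It remains to make the nodes within each $B_u$ agree. A node with two parents cannot reject a disagreement, since its table is normalized. We will instead let values only decrease along arcs, and compare the two ends of each directed path.

**Proof of Theorem 3.** Membership follows from Result 2 and Lemma 6. For hardness, let $\phi$ be given and put $H=H_\phi$.

*Step 1: a penalty on $H$.* For an assignment $z$ to the vertices of $H$, let $P(z)$ be the sum of the following terms:

- $(z_a-z_b)^2$, for each variable $b$ that copies $a$;
- $z_az_b+(1-z_g)(3-2z_a-2z_b)$, for each NAND $g$ with parents $a,b$;
- $1-z_O$.

The second is Rosenberg's quadratic penalty [14]. Each term is a nonnegative integer that vanishes exactly when its copy, gate or output condition holds. The zeros of $P$ therefore correspond bijectively to the satisfying assignments of $\phi$. Every monomial involves only the ends of a single edge of $H$, so we can write $P(z)=\sum_{e=uv}P_e(z_u,z_v)$ with integer-valued $P_e$. Put $\Lambda=1+\sum_e\max|P_e|$, which is polynomially bounded.

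*Step 2: the host graph.* Suppose a graph has indegree at most $d$. Adding to each bag of a tree decomposition of its skeleton the parents of the bag's members gives a tree decomposition of the moralized graph. This multiplies bag sizes by at most $d+1$. So the skeleton of $G_k$ has treewidth $\Omega(k/\log k)$.

By Result 1, for a suitable $k$ polynomial in $|\phi|$ we can find a model of $H^\square$ in the skeleton of $G=G_k$. A model can be checked, so we repeat the randomized algorithm until it succeeds. This is the only use of randomness.

Apply Lemma 8, and write $p(e,u)$ for the chosen parent of $T_e$ in $B_u$. Let $A$ be the set of arcs of $G$ that have both ends in the same set $B_u$. Let $G'$ consist of the sets $B_u$, the nodes $T_e$, the arcs in $A$, and the arcs $p(e,u)\to T_e$. Let $S$ be the set of sources of $G'$. Each $B_u$ contains a source. No source is a sink, since $G'$ has no isolated nodes.

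*Step 3: forcing agreement.* Given a binary assignment $s$ to $S$, define $y_v$ for all $v\in\bigcup_uB_u$ as follows. At a source, $y_v=s_v$. At any other node, $y_v$ is the conjunction of the $y$-values of its parents in $G'$.

Extend each arc $a\in A$ to a maximal directed path of arcs in $A$, from a source $\sigma(a)$ to a node $\tau(a)$. Put
$$F(s)=\sum_{a\in A}\big(y_{\sigma(a)}-y_{\tau(a)}\big).$$
Since $y$ never increases along these paths, $F(s)\ge0$, with equality exactly when $y$ is constant on each $B_u$. Conversely, each assignment $z$ to $H$ arises in this way from exactly one $s$. Now define
$$R(s)=\Lambda F(s)+\sum_{e=uv}P_e\big(y_{p(e,u)},y_{p(e,v)}\big).$$
If $F(s)\ge1$, then $R(s)\ge1$. If $F(s)=0$, then $R(s)=P(z)$. Hence $R$ is a nonnegative integer, and its zeros correspond bijectively to the satisfying assignments of $\phi$.

*Step 4: the tables.* Each term of $R$ depends on one source, or on the parents of one sink of $G'$. This is immediate for the terms $P_e$ and $\Lambda y_{\sigma(a)}$. For $-\Lambda y_{\tau(a)}$ there are two cases. If $\tau(a)$ is a sink of $G'$, then $y_{\tau(a)}$ is a function of its parents. Otherwise $\tau(a)$ is a parent of some $T_e$. We can thus write $R=\sum_vR_v$, with $v$ ranging over the sources and sinks.

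Let $\theta=2^t$, and define binary tables on $G$ that ignore all arcs outside $G'$.

- A source $v$ has prior proportional to $\theta^{-R_v}$.
- A sink $v$ is observed to be $1$, and has $\Pr(v=1\mid\text{parents})=\theta^{\min R_v-R_v}$.
- Every other node of $G'$ is the conjunction of its parents in $G'$.
- Nodes outside $G'$ are uniform.

Then $\Pr(s,\mathbf e)=\kappa\,\theta^{-R(s)}$ for a rational $\kappa>0$ computable in polynomial time. By the indegree bound, $N\le t\cdot\mathrm{poly}(|\phi|)$.

For each input $u$ in the first block of $\phi$, put one source of $B_u$ in $\mathbf L$. Do the same for the second block and $\mathbf M$. All remaining unobserved nodes are intermediate. Summing over the other sources gives
$$\#(\mathbf l,\mathbf m)\le\Pr(\mathbf l,\mathbf m,\mathbf e)/\kappa\le\#(\mathbf l,\mathbf m)+2^{|S|-t},$$
and consequently
$$\mu(\phi)\le\mathrm{val}(\mathcal B)/\kappa\le\mu(\phi)+2^{|S|-t}.$$
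For EA-Majsat, take $t=|S|+1$ and $q=\kappa(2^{n_I-1}+\frac12)$. For EAE-Sat, take $q=\kappa2^{|S|-t}$ and apply Lemma 5. $\square$

The reductions are deterministic whenever the grid models can be found deterministically, for instance when $G_k$ is an acyclic orientation of the $k\times k$ grid. With $\mathbf M=\emptyset$, the same construction reduces E-Majsat to the decision variant of Partial MAP, which lies in $\mathsf{NP}^{\mathsf{PP}}$ [15].

**Corollary 9** *On the networks of Theorem 3, the decision variant of Partial MAP is $\mathsf{NP}^{\mathsf{PP}}$-complete under zero-error reductions.*

## 5 MmAP on Trees

At bounded treewidth, summation is easy. A single binary intermediate variable nevertheless lets the minimizer test an equation, because $\rho+1/\rho$ is smallest exactly at $\rho=1$. De Campos [3] uses the function $x(1-x)$ in a similar way for Partial MAP.

Let $\psi(\mathbf x,\mathbf y)$ be a 3CNF formula, and let $n_j$ be the number of true literals in clause $j$. Introduce two bits $b_j,b_j'$ for each clause. With $p_j$ the $j$-th prime, put
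$$\rho=\prod_jp_j^{\,n_j+b_j+b_j'-3}.$$
This is a multiplicative form of the usual reduction from 3Sat to Subset Sum.

**Theorem 10** *With binary variables and no evidence, MmAP-D is $\Sigma_2^p$-complete on stars, and also on combs. It is in $\Sigma_2^p$ on every class of bounded treewidth.*

**Proof.** Membership holds because $\Pr(\mathbf l,\mathbf m,\mathbf e)$ can be computed in polynomial time.

For hardness we reduce from EA-3Unsat. Put $\mathbf x$ in $\mathbf L$, and put $\mathbf y$ and the new bits in $\mathbf M$. Add an intermediate centre $h\in\{-1,1\}$. As $\rho$ is a constant times a product of functions of single bits, the weight $W=\rho^h$ factors over a star. In the network of $W$,
$$\Pr(\mathbf l,\mathbf m)=(\rho+1/\rho)/Z.$$
The new bits can be chosen to make $\rho=1$ exactly when every $n_j\ge1$. Hence $\mathrm{val}(\mathcal B)>2/Z$ if and only if $\exists\mathbf x\,\forall\mathbf y\,\neg\psi$.

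For a comb, replace the centre by a spine of copies, joined by functions that enforce equality. $\square$

## 6 Approximation Results

### 6.1 An Approximation Scheme

We extend De Campos's method [3] of propagating trimmed lists of tables. If a small set separates $\mathbf L$ from $\mathbf M$, then the choices on either side can be summarized by a short list.

**Theorem 11** *Fix $c$, $w$ and $s$. There is an FPTAS for networks with at most $c$ values per variable and treewidth at most $w$, given a set $X$ of at most $s$ nodes such that no component of the moralized graph minus $X$ meets both $\mathbf L$ and $\mathbf M$. The same holds for any product of nonnegative rational tables whose scopes are cliques of such a graph.*

**Proof.** Treat evidence variables as intermediate variables with one value. Let $V_1$ be the union of the components that meet $\mathbf L$, and $V_2$ the union of the others. Put a table in the first group if its scope meets $V_1$, and in the second group otherwise. Scopes are cliques, so the variables of $V_j$ occur only in group $j$.

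Fix an assignment to $\mathbf L\setminus X$, multiply the first group, and sum out $\mathbf I\cap V_1$. This gives a table on $X$. Let $\mathcal F_1$ be the set of all tables obtained in this way. Define $\mathcal F_2$ likewise from $\mathbf M\setminus X$ and the second group. Splitting an assignment $x$ to $X$ by the type of its variables, we have
$$\mathrm{val}=\max_{x_L,\ f_1\in\mathcal F_1}\ \min_{x_M,\ f_2\in\mathcal F_2}\ \sum_{x_I}f_1(x)f_2(x).\tag{1}$$

We generate $\mathcal F_j$ by variable elimination on lists of tables, starting with one singleton list per table. There are two operations.

1. Replace two lists by the list of all products of one member from each.
2. Remove a variable of $V_j$ that occurs in only one list. If it is intermediate, sum it out of every member. Otherwise, replace every member by its restrictions to the values of that variable.

Follow an elimination order of width at most $w$ for the graph minus $X$, which can be found in polynomial time [16]. Finally multiply the remaining lists of the group. This takes at most $2N$ operations, and every scope has at most $w+s+1$ variables. Every entry is a sum of at most $2^N$ products of entries from distinct original tables. It therefore has $O(N)$ bits, and is either zero or between $2^{-N}$ and $2^{2N}$.

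Put $\gamma=1+\epsilon/(8N)$. The *pattern* of a table records which entries are zero, and $\lfloor\log_\gamma v\rfloor$ for each other entry $v$. After every operation, keep only one table of each pattern. Lists then have at most $O(N^2/\epsilon)^{c^{w+s+1}}$ members, so the computation takes polynomial time.

Tables with the same pattern agree entrywise within a factor $\gamma$. Such error factors multiply under operation 1 and do not increase under operation 2. By induction, every table in an untrimmed list built with $i$ operations is within a factor $\gamma^i$ of a retained table. We thus obtain a subset of $\mathcal F_j$ that represents each of its members within a factor $\gamma^{2N}$.

Evaluate (1) exhaustively on these subsets. Restricting the minimum raises the value by a factor of at most $\gamma^{2N}$, and restricting the maximum lowers it by at most that factor. Finally, $\gamma^{2N}\le e^{\epsilon/4}\le1+\epsilon$. $\square$

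**Corollary 12** *If the treewidth and the number of values are bounded, approximation is in $\mathsf{NP}$.*

**Proof.** Let $\delta=N^{-a}$. Guess $\mathbf l$ and treat it as evidence. Theorem 11, with $X=\emptyset$, estimates $\min_{\mathbf m}\Pr(\mathbf l,\mathbf m,\mathbf e)$ within a factor $1+\delta/3$. Accept if the estimate exceeds $(1+\delta/3)q$. This is correct because $(1+\delta/3)^2\le1+\delta$. $\square$

### 6.2 Combs

A chain of binary intermediate variables can check that a counter stays within prescribed bounds. The minimizer will use this counter to remember a clause.

A *counter program* has steps $1,\dots,T$. Step $i$ has its own bit $z_i$, two integers $a_i(0),a_i(1)$, and an integer interval $[\alpha_i,\beta_i]$, with $\alpha_T=\beta_T$. The counter after step $i$ is $c_i=\sum_{j\le i}a_j(z_j)$. An assignment $z$ is *legal* if $c_i\in[\alpha_i,\beta_i]$ for all $i$.

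Put $s_0=0$, $s_i=2c_i-\alpha_i-\beta_i$ and $J_i=\beta_i-\alpha_i$. Legality then means that $|s_i|\le J_i$ for all $i$. For $h\in\{-1,1\}^T$ define
$$E(h,z)=\sum_{i=1}^Th_i(s_i-s_{i-1})-\sum_{i<T}J_i|h_i-h_{i+1}|.$$
The difference $s_i-s_{i-1}$ depends only on $z_i$. So $W=2^{tE}$ factors over a comb with spine $h$ and leaves $z$.

**Theorem 13** *With binary variables and no evidence, approximation is $\mathsf{NP}$-complete on combs.*

**Proof.** Membership is Corollary 12. For hardness, summation by parts gives
$$E(h,z)=h_Ts_T+\sum_{i<T}\big(s_i(h_i-h_{i+1})-J_i|h_i-h_{i+1}|\big).$$
If $z$ is legal, then $E\le0$ for every $h$. If $s_T\ne0$, a constant $h$ gives $E\ge1$. If $s_T=0$ but $|s_i|>J_i$ for some $i$, a suitable $h$ that changes sign only after position $i$ gives $E\ge2$. Therefore
$$\sum_hW(h,z)\le2^T\ \text{ if $z$ is legal},\qquad\sum_hW(h,z)>2^t\ \text{ otherwise}.\tag{2}$$

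Let $\psi$ be a 3Sat instance with variables $x_1,\dots,x_n$ and clauses $C_0,\dots,C_{m-1}$. Put $K=2m$. To *exclude* a value $v\in[0,K-1]$, we use two steps:

- add $-v-1$ or $K-v-1$, with interval $[0,K-2]$;
- add $v+1$ or $v+1-K$, with interval $[0,K-1]$.

Suppose the counter starts in $[0,K-1]$. If it equals $v$, the first step gives $-1$ or $K-1$, and both are illegal. Any other value can pass both steps. Every legal passage restores the starting value, since it preserves the value modulo $K$.

The program has three phases.

1. Perform $m$ steps that add $0$ or $2$, with interval $[0,K-2]$.
2. For $i=1,\dots,n$:
   - add $x_i$, with interval $[0,K-1]$;
   - exclude $2j+b$ for every pair $(j,b)$ such that $x_i=b$ satisfies $C_j$;
   - add $0$ or $-1$, with interval $[0,K-1]$;
   - exclude all odd values.
3. Perform $m$ steps that add $0$ or $-2$, with interval $[0,K-2]$, except that the last interval is $[0,0]$.

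The bits $x_i$ form $\mathbf L$, all other bits form $\mathbf M$, and the spine is intermediate.

Phase 1 can reach exactly the values $2j$ with $0\le j<m$. Starting from $2j$, round $i$ of phase 2 can be passed exactly when the value of $x_i$ does not satisfy $C_j$, and it then ends at $2j$. Phase 3 can always be completed. Thus $\mathbf x$ has a legal extension if and only if it falsifies some clause.

By (2), the network of $W$ has value greater than $2^t/Z$ if $\psi$ is satisfiable, and at most $2^T/Z$ otherwise. Both $T$ and $|E|$ are polynomially bounded, so Lemma 5 applies. $\square$

### 6.3 Spiders

On a spider, the centre checks one linear equation. We choose an equation with small coefficients whose solutions are the clauses. The use of numbers with distinct short sums follows the treatment of unary bilevel knapsack by Caprara et al. [17].

Given a 3Sat instance with $n$ variables, number its literals $1,\dots,2n$. Let $C_1,\dots,C_m$ list its clauses, as sets of literals, together with the $n$ complementary pairs. The formula is satisfiable exactly when some set of at most $n$ literals meets all of $C_1,\dots,C_m$. Put $C_0=\emptyset$.

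**Theorem 14** *With binary variables and no evidence, approximation is $\mathsf{NP}$-complete on subtrees of spiders.*

**Proof.** Membership is Corollary 12. For hardness, let $\mathbf M$ consist of bits $y_1,\dots,y_{2n}$ and $b_0,\dots,b_m$. Put $v_i=(0,1,i,i^2,i^3)$ and $u=(1,0,0,0,0)$, and define the vector
$$d=\sum_iy_iv_i+\sum_jb_j\Big(u-\sum_{i\in C_j}v_i\Big)-u.$$
We claim that $d=0$ if and only if exactly one $b_j$ equals $1$ and $\{i:y_i=1\}=C_j$. This condition is clearly sufficient. Conversely, the first coordinate forces a single $j$. The other coordinates force the two sets to have the same size, at most three, and the same first three power sums. By Newton's identities the sets are equal.

Choose a polynomially bounded integer $B$ exceeding the absolute value of every possible coordinate of $d$. Put $\sigma=\sum_{k=0}^4d_kB^k$. Then $\sigma$ is an affine function of the bits with polynomially bounded integer coefficients, and $\sigma=0$ exactly when $d=0$.

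Let $\mathbf L=\{l_1,\dots,l_{2n}\}$, and add an intermediate centre $h\in\{-1,1\}$. Define
$$E=(n+1)\Big(h\sigma+b_0+\sum_iy_il_i\Big)-\sum_il_i.$$
The weight $W=2^{tE}$ factors over the edges $hy_i$, $y_il_i$ and $hb_j$, which form a subtree of a spider.

Maximizing over $h$ turns the bracket into the nonnegative integer $|\sigma|+b_0+\sum_iy_il_i$. The minimizer can always make it $1$ by choosing $C_0$. It can be made $0$ exactly when $\{i:l_i=1\}$ misses some $C_j$ with $j\ge1$. Hence $\min_{\mathbf m}\max_hE$ equals $n+1-\sum_il_i$ if all these sets are met, and $-\sum_il_i$ otherwise.

It follows that $\max_{\mathbf l}\min_{\mathbf m}\max_hE$ is at least $1$ for a satisfiable formula and at most $0$ otherwise. The network of $W$ accordingly has value greater than $2^t/Z$ or at most $2/Z$. Lemma 5 completes the proof. $\square$

## 7 Graph Classes

It remains to show that combs and spiders are the only obstacles to an approximation scheme.

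**Lemma 15** *Let $k\ge2$, and let $G$ be a connected graph with neither the $k$-comb nor the $k$-spider as a topological minor. One can find in polynomial time a nonempty set $X$ of at most $2k^{3k+2}$ vertices with the following properties. Every component of $G-X$ with more than one vertex is a path whose vertices have degree two in $G$. There are fewer than $k|X|$ such components.*

**Proof.** Take a breadth-first search tree. Call a non-root vertex without children a *leaf*. Every vertex has fewer than $k$ children that are not leaves, since otherwise $G$ contains a $k$-spider.

A tree path from the root is a shortest path in $G$. It is therefore induced, and any vertex outside it has at most three neighbours on it. Suppose it contained $3k$ vertices of degree at least three. Each of them has a neighbour outside the path, and we could choose $k$ of them with distinct such neighbours. This would give a subdivided $k$-comb. So the path contains fewer than $3k$ vertices of degree at least three.

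Let $Y$ consist of the root, the non-leaves of degree at least three, and the parents of leaves. A non-root vertex of $Y$ with degree two has a leaf as its only child, so a tree path from the root contains at most one such vertex. The path thus contains at most $3k+1$ vertices of $Y$.

Every non-leaf outside $Y$ has degree two and a single child. Hence each vertex of $Y$ has fewer than $k$ nearest descendants in $Y$, and $|Y|\le k^{3k+1}$.

Take a maximal matching among the edges of $G-Y$ that have a leaf as an end. Assign each matching edge to the parent of one of its leaf ends. If $k$ edges were assigned to the same vertex of $Y$, they would form a $k$-spider with it. So the matching has at most $(k-1)|Y|$ edges. Let $X$ consist of $Y$ and the ends of these edges. Then $|X|\le2k^{3k+2}$.

By maximality, every leaf outside $X$ is isolated in $G-X$. A larger component thus consists of vertices of degree two in $G$. Since $G$ is connected, the component is a path with an end adjacent to $X$. Fewer than $k$ such paths attach to any one vertex of $X$, again because there is no $k$-spider. $\square$

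**Proof of Theorem 4.** A class of unbounded treewidth contains all planar graphs of maximum degree three, and in particular all combs. A class containing all spiders contains all stars. The four cases are therefore exclusive and exhaustive, and the first three have bounded treewidth.

Case (iv) follows from Result 2, Lemma 6 and Theorem 7. The claims about MmAP-D in cases (ii) and (iii) follow from Theorem 10. The claim about approximation in case (iii) follows from Corollary 12 and Theorems 13 and 14.

We are left with the algorithms for cases (i) and (ii). Choose $k\ge2$ such that $\mathcal G$ omits the $k$-comb and the $k$-spider, and in case (i) also the $k$-star. Since all tables are nonnegative, the value is the product of the values of the connected components. We treat each component separately, with accuracy $\epsilon/(2N)$ in case (ii). Evidence variables are again regarded as intermediate variables with one value.

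Take $X$ from Lemma 15. Give the variables in $\mathbf L$, $\mathbf M$ and $\mathbf I$ the *levels* $1$, $2$ and $3$. Suppose an interior vertex $v$ of one of the paths has level at least that of both its neighbours. Multiply the tables containing $v$, and maximize, minimize or sum over $v$ according to its level. This produces one table on the two neighbours, which we make adjacent.

This step preserves the value. The product of the tables containing $v$ is nonnegative and involves no variable of higher level, so it can be moved outside all operators of higher level. The remaining factor does not depend on $v$. The numbers stay of polynomial length, since each entry is still a sum of products of entries from distinct original tables.

Repeat this step as long as possible. Along each remaining path, once the level fails to decrease it must increase strictly at every later step. A path thus has at most six vertices, the longest level sequence being $3,2,1,1,2,3$.

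Let $X'$ consist of $X$ and the remaining path vertices. It is a vertex cover of the reduced graph, of size at most $(6k+1)|X|$, which is a constant. The reduced graph thus has bounded treewidth, and its components outside $X'$ are single vertices. Theorem 11 gives the FPTAS for case (ii).

In case (i), all degrees are less than $k$. The reduced component then has at most $k|X'|$ vertices, and exhaustive evaluation gives its exact value. $\square$

## 8 Conclusion

The $\mathsf{NP}^{\mathsf{NP}^{\mathsf{PP}}}$-completeness of MmAP does not depend on a specially designed graph. Under zero-error reductions, it holds on every efficiently constructible family with polynomially large treewidth and at most logarithmic indegree.

For classes closed under topological minors and a bounded number of values, the complexity of both the exact and the approximate problem is now determined. Bounding the treewidth removes the $\mathsf{PP}$ oracle from the exact problem, and lowers approximation from $\Sigma_3^p$ to $\mathsf{NP}$. Unless $\mathsf P=\mathsf{NP}$, an FPTAS exists exactly when a comb and a spider are excluded, and an exact polynomial algorithm exists exactly when a comb and a star are excluded.

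Our inapproximability proofs use probabilities that are zero or exponentially small. They do not settle approximability when all probabilities are bounded away from zero.

## Appendix: overview of computational problems

**3Sat**
**Instance:** A CNF formula $\psi$ with at most three literals per clause.
**Question:** Is $\psi$ satisfiable?
**Comment:** $\mathsf{NP}$-complete.

**EA-3Unsat**
**Instance:** A formula $\psi(\mathbf x,\mathbf y)$ as in 3Sat.
**Question:** Does $\exists\mathbf x\,\forall\mathbf y\,\neg\psi$ hold?
**Comment:** $\Sigma_2^p$-complete [18].

**EAE-Sat**
**Instance:** A Boolean formula $\phi(\mathbf l,\mathbf m,\mathbf i)$.
**Question:** Does $\exists\mathbf l\,\forall\mathbf m\,\exists\mathbf i\,\phi$ hold?
**Comment:** $\Sigma_3^p$-complete [18].

**EA-Majsat**
**Instance:** As in EAE-Sat.
**Question:** Is there an $\mathbf l$ such that, for every $\mathbf m$, more than half of the $\mathbf i$ satisfy $\phi$?
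**Comment:** $\mathsf{NP}^{\mathsf{NP}^{\mathsf{PP}}}$-complete. With $\mathbf m$ empty it is the $\mathsf{NP}^{\mathsf{PP}}$-complete problem E-Majsat [19,20].
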